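# A Short Proof of Rapid Mixing for Independent Sets on Chordal Graphs with Bounded Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezáková and Sun proved that the Dyer–Greenhill chain for the hardcore model mixes rapidly on chordal graphs whose minimal vertex separators have size at most $b$. For $n$ vertices and any fixed fugacity $\lambda>0$, their bound is $O(n^{4+\log_2(b\bar\lambda)})$, where $\bar\lambda=\max\{1,\lambda\}$. We give a short proof of this theorem, without canonical paths. Under the same assumptions we obtain the smaller bound $O(n^{2+\log_2(1+2b\lambda)})$, from every start state, for both the Dyer–Greenhill chain and the Glauber dynamics. The proof is an induction in which removing a clique halves the graph. Each halving costs a factor $1+2b\lambda$, however large the clique is.

## 1 Introduction

The hardcore model with fugacity $\lambda>0$ gives each independent set $S$ of a graph a probability proportional to $\lambda^{|S|}$. The usual way to sample from it is to run a local Markov chain. The Glauber dynamics inserts or deletes one vertex at a time, and the chain of Dyer and Greenhill [7] may also drag an occupied vertex to a neighbor.

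On graphs of bounded degree, the behavior of these chains depends on $\lambda$. Coupling arguments give rapid mixing for small $\lambda$ [7, 14]. The Glauber dynamics remains rapidly mixing below the tree uniqueness threshold [1], while above it approximate sampling is hard unless $NP=RP$ [19].

Structural assumptions can give rapid mixing for every fixed $\lambda$. This is known for bounded treewidth [4, 6, 10] and for bounded bipartite pathwidth [8]. Bezáková and Sun [2] added the chordal graphs with minimal vertex separators of size at most $b$. They proved that the Dyer–Greenhill chain mixes in time $O(n^{4+\log_2(b\bar\lambda)})$, where $\bar\lambda=\max\{1,\lambda\}$, when started from the empty set if $\lambda<1$ and from a maximum independent set otherwise. Their proof switches the trees in the symmetric difference of two independent sets in a carefully chosen depth-first order. It then encodes the resulting canonical paths and decodes them by following the clique tree.

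Later work gave simpler arguments for related classes. Chen [6] treated bounded treewidth by recursively factorizing the variance along small balanced separators. Marin [15] used canonical paths along tree decompositions, and for chordal graphs and fixed $\lambda\ge 1$ his bound is $n^{O(\log(\omega\lambda))}$, where $\omega$ is the clique number. Neither bound is polynomial on the class of [2], because its cliques can be large. For example, a clique with a pendant vertex attached to each of its vertices has $b=1$ and $\omega=n/2$.

We prove the theorem of [2] with a better exponent. For chordal graphs with separator bound $b$, and for fixed $\lambda$ and accuracy, both chains mix in time $O(n^{2+\log_2(1+2b\lambda)})$ from every start state (Theorem 3).

The outline of the induction is not new. Splitting the state space at a separator and recursing on the pieces was used for trees by Jerrum, Son, Tetali, and Vigoda [13], and our recursion on conditional variances follows Chen [6] (see also [16]). Eppstein and Frishberg [10] compare the configurations on a separator by deleting its occupied vertices, as we do. Our contribution is Lemma 2, which makes the loss in one step independent of the size of the separating clique. Occupying a vertex $v$ of the clique affects only the pieces adjacent to $v$, so we charge its effect to those pieces alone. Each piece has at most $b$ neighbors in the clique, and so it is charged at most $b$ times.

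Independent sets of chordal graphs can also be counted and sampled by dynamic programming [17]. As in [2], the interest here lies in the behavior of the local chains.

## 2 Preliminaries

For a graph $H$, let $\Omega_H$ be the set of its independent sets, and let $\pi_H(S)\propto\lambda^{|S|}$ be the hardcore distribution on $\Omega_H$. The fugacity $\lambda>0$ is a fixed constant. We write $S-v$ for $S\setminus\{v\}$.

**Chordal graphs**

A graph is *chordal* if it has no induced cycle of length four or more. A *minimal vertex separator* is a vertex set that, for some two vertices, is inclusion-minimal among the sets separating them. A positive integer $b$ is a *separator bound* if every minimal vertex separator has size at most $b$. A *clique tree* is a tree on the maximal cliques of the graph in which the cliques containing any given vertex form a subtree. We use the following classical facts.

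**Theorem 1** (see [3, 11]). *Every connected chordal graph has a clique tree. The intersection of two cliques adjacent in this tree is a minimal vertex separator.*

Thus a chordal graph with separator bound $b$ has a clique tree in which adjacent cliques share at most $b$ vertices. (If the graph is disconnected, join the trees of its components into one tree.) This is all we use about the graph. It also follows from the other description of $b$ given in [2], as a bound on the intersection of any two maximal cliques.

**Markov chains**

Let $P$ be an ergodic Markov chain, reversible with respect to $\pi$. Its mixing time $\tau_x(\epsilon)$ is the least $t$ for which $P^t(x,\cdot)$ is within total variation distance $\epsilon$ of $\pi$. Its Dirichlet form is
$$\mathcal E(f):=\frac12\sum_{S,S'}\pi(S)P(S,S')\big(f(S)-f(S')\big)^2 .$$
Suppose that $0<\gamma\le 1$, that $\mathcal E(f)\ge\gamma\operatorname{Var}_\pi f$ for all real functions $f$, and that $P(S,S)\ge\gamma/2$ for all states $S$. The first inequality bounds the second largest eigenvalue of $P$ by $1-\gamma$. The second bounds all eigenvalues from below by $-1+\gamma$. The standard spectral estimate [18, Proposition 1] then gives
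$$\tau_x(\epsilon)\le\left\lceil\frac1\gamma\left(\ln\frac1{\pi(x)}+\ln\frac1\epsilon\right)\right\rceil. \tag{1}$$

**Conditional variances**

Let $X$ be drawn from $\pi_H$, and let $f:\Omega_H\to\mathbb R$. For $v\in V(H)$ and $B\subseteq V(H)$, define
$$\mathcal D_v(f):=\mathbb E\big[(f(X)-f(X-v))^2\big],\qquad \mathcal V_B(f):=\mathbb E\big[\operatorname{Var}(f(X)\mid X\setminus B)\big].$$
These measure the effect of deleting $v$ and of resampling $B$. We need two standard facts.

(F1) Given $X\setminus B=R$, the set $X\cap B$ has the hardcore distribution of the subgraph induced by the vertices of $B$ with no neighbor in $R$.

(F2) If $B$ is the disjoint union of $B_1,\dots,B_r$ and no edge joins two of these sets, then $\mathcal V_B(f)\le\sum_j\mathcal V_{B_j}(f)$.

Fact (F1) is immediate from the definition of $\pi_H$. For (F2), the sets $X\cap B_j$ are independent given $X\setminus B$. We may therefore apply, conditionally on $X\setminus B$, the Efron–Stein inequality [9], [5, Theorem 3.1]: a function $g$ of independent variables $Y_1,\dots,Y_r$ satisfies $\operatorname{Var}g\le\sum_j\mathbb E\operatorname{Var}(g\mid Y_i,\ i\ne j)$.

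## 3 Rapid Mixing for Chordal Graphs with Bounded Separators

From now on, $G$ is a chordal graph with $n\ge1$ vertices and separator bound $b$, and
$$\alpha:=\log_2(1+2b\lambda).$$

**The Dyer–Greenhill chain.** Fix a drag probability $p\in[0,1]$. From the state $S\in\Omega_G$, choose a uniformly random vertex $u$.

- *Delete:* if $u\in S$, move to $S-u$ with probability $\frac1{1+\lambda}$.
- *Insert:* if $u\notin S$ and $u$ has no neighbor in $S$, move to $S\cup\{u\}$ with probability $\frac\lambda{1+\lambda}$.
- *Drag:* if $u\notin S$ and $u$ has exactly one neighbor $v\in S$, move to $(S-v)\cup\{u\}$ with probability $p$.

Otherwise stay at $S$. The chain as stated in [2] has $p=1$, and the Glauber dynamics has $p=0$.

Insertions and deletions satisfy detailed balance with respect to $\pi_G$. A drag and its reverse both have probability $p/n$ and join sets of equal size. Hence the chain is reversible with respect to $\pi_G$. It is ergodic because every state communicates with $\emptyset$, which has a self-loop.

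### 3.1 Balanced cliques in chordal graphs

Call a partition $K,B_1,\dots,B_r$ of the vertices of a graph a *$b$-split* if

(i) $K$ is a clique,

(ii) no edge joins two different sets $B_j$, and

(iii) for each $j$, at most $b$ vertices of $K$ have a neighbor in $B_j$.

Parts may be empty, and $r$ may be zero. The next lemma is the familiar fact that chordal graphs have balanced clique separators [12], with (iii) added.

**Lemma 1.** *Every induced subgraph $H$ of $G$ has a $b$-split with $|B_j|\le|V(H)|/2$ for all $j$.*

*Proof.* Let $T$ be a clique tree of $G$ in which adjacent cliques share at most $b$ vertices. Assign to each $u\in V(H)$ a node $c(u)$ of $T$ containing $u$. Choose a node $C$ minimizing $\sum_u\operatorname{dist}_T(C,c(u))$. Let $T_1,\dots,T_r$ be the components of $T-C$, and let $C_j$ be the neighbor of $C$ in $T_j$. At most half of the vertices $u$ have $c(u)\in T_j$, since otherwise $C_j$ would give a smaller sum.

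Put $K:=V(H)\cap C$, and let $B_j$ consist of the vertices of $V(H)\setminus C$ that lie in some clique of $T_j$. The cliques containing a vertex outside $C$ form a subtree of a single $T_j$. Hence the sets $B_j$ partition $V(H)\setminus K$, and $|B_j|\le|V(H)|/2$.

An edge $uw$ of $H$ with $u\in B_j$ lies in a clique of $T_j$. If $w\notin C$, then $w\in B_j$, which gives (ii). If $w\in C$, then $w\in C\cap C_j$ by the subtree property, which gives (iii). $\square$

### 3.2 Bounding the variance

**Lemma 2.** *If $K,B_1,\dots,B_r$ is a $b$-split of a graph $H$, then every $f:\Omega_H\to\mathbb R$ satisfies*
$$\operatorname{Var}_{\pi_H}f\le 2\sum_{v\in K}\mathcal D_v(f)+(1+2b\lambda)\sum_{j}\mathcal V_{B_j}(f).$$

*Proof.* Let $W:=V(H)\setminus K$. Since $K$ is a clique, $X\cap K$ is empty or a single vertex. Put
$$m:=\mathbb E[f(X)\mid X\cap K=\emptyset],\qquad m_v:=\mathbb E[f(X)\mid v\in X]\quad(v\in K).$$
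Apply the law of total variance to $X\cap K$. The variance of $\mathbb E[f(X)\mid X\cap K]$ is at most its mean squared distance from $m$, so
$$\operatorname{Var}_{\pi_H}f\le\mathcal V_W(f)+\sum_{v\in K}\Pr[v\in X]\,(m_v-m)^2. \tag{2}$$

Fix $v\in K$. Let $W_v$ be the union of the sets $B_j$ that contain a neighbor of $v$, and let $h$ be the average of $f$ over $W_v$:
$$h(S):=\mathbb E[f(X)\mid X\setminus W_v=S\setminus W_v].$$
Then $\mathbb E[(f(X)-h(X))^2]=\mathcal V_{W_v}(f)$.

For sets $S\subseteq W$, the value $h(S)$ depends only on $S\cap(W\setminus W_v)$. No edge joins $W\setminus W_v$ to $W_v\cup\{v\}$. So by (F1), the set $X\cap(W\setminus W_v)$ has the same distribution given $v\in X$ as given $X\cap K=\emptyset$, namely $\pi_{H[W\setminus W_v]}$. It follows that
$$\mathbb E[h(X-v)\mid v\in X]=\mathbb E[h(X)\mid X\cap K=\emptyset]=m,$$
where the last equality holds because the event $X\cap K=\emptyset$ is determined by $X\setminus W_v$.

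Thus $m_v-m=\mathbb E[f(X)-h(X-v)\mid v\in X]$. By Jensen's inequality and $(y+z)^2\le2y^2+2z^2$,
$$
\begin{aligned}
\Pr[v\in X]\,(m_v-m)^2&\le\sum_{S\ni v}\pi_H(S)\big(f(S)-h(S-v)\big)^2\\
&\le2\mathcal D_v(f)+2\sum_{S\ni v}\pi_H(S)\big(f(S-v)-h(S-v)\big)^2\\
&\le2\mathcal D_v(f)+2\lambda\,\mathcal V_{W_v}(f).
\end{aligned}\tag{3}
$$
The last step uses $\pi_H(S)=\lambda\pi_H(S-v)$ and the injectivity of $S\mapsto S-v$ on the sets containing $v$.

Substitute (3) into (2), and apply (F2) to $W$ and to every $W_v$. The term $\mathcal V_{B_j}(f)$ arises once from $W$ and, by (iii), from at most $b$ of the sets $W_v$. Its total coefficient is therefore at most $1+2b\lambda$. $\square$

Iterating Lemma 2 gives a Poincaré inequality, which takes the place of the congestion bound in [2].

**Theorem 2.** *If $H$ is an induced subgraph of $G$ with $k$ vertices, then every $f:\Omega_H\to\mathbb R$ satisfies*
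$$\operatorname{Var}_{\pi_H}f\le2k^\alpha\sum_{v\in V(H)}\mathcal D_v(f).$$

*Proof.* We use induction on $k$. For $k=0$ both sides vanish. For $k\ge1$, take the $b$-split from Lemma 1 and fix $j$. By (F1), given $X\setminus B_j=R$, the set $X\cap B_j$ has the hardcore distribution of an induced subgraph of $G$ with at most $k/2$ vertices. Apply the induction hypothesis to the function $Y\mapsto f(R\cup Y)$ on this subgraph, and average over $R$. This gives
$$\mathcal V_{B_j}(f)\le2(k/2)^\alpha\sum_{v\in B_j}\mathcal D_v(f).$$
Since $1+2b\lambda=2^\alpha$, Lemma 2 yields
$$\operatorname{Var}_{\pi_H}f\le2\sum_{v\in K}\mathcal D_v(f)+2k^\alpha\sum_{v\in V(H)\setminus K}\mathcal D_v(f)\le2k^\alpha\sum_{v\in V(H)}\mathcal D_v(f).\qquad\square$$

**Theorem 3.** *Let $G$ be an $n$-vertex chordal graph with separator bound $b$, let $\lambda>0$, and put $c:=1+\max\{\lambda,1/\lambda\}$. For every drag probability $p\in[0,1]$, every start state $x\in\Omega_G$, and every $\epsilon\in(0,1)$, the Dyer–Greenhill chain satisfies*
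$$\tau_x(\epsilon)\le\left\lceil2c\,n^{1+\log_2(1+2b\lambda)}\left(n\ln c+\ln\frac1\epsilon\right)\right\rceil .$$
*In particular, for fixed $\lambda$ and $\epsilon$ the mixing time is $O(n^{2+\log_2(1+2b\lambda)})$, and hence $O(n^{4+\log_2(b\bar\lambda)})$.*

*Proof.* We apply (1) with $\gamma:=1/(2c\,n^{1+\alpha})$. Keeping only the deletions and their reverses in the Dirichlet form, and then using Theorem 2, we get
$$\mathcal E(f)\ge\frac1{n(1+\lambda)}\sum_{v\in V(G)}\mathcal D_v(f)\ge\gamma\operatorname{Var}_{\pi_G}f .$$

The chain stays at $\emptyset$ with probability $\frac1{1+\lambda}$. It stays at a nonempty set with probability at least $\frac\lambda{n(1+\lambda)}$, by choosing one of its vertices and declining to delete it. Hence $P(S,S)\ge\frac1{cn}\ge\gamma/2$ for all $S$.

Finally, $\pi_G(x)\ge\min\{1,\lambda\}^n/(1+\lambda)^n=c^{-n}$, so (1) gives the stated bound. The comparison of exponents follows from $1+2b\lambda\le3b\bar\lambda$ and $2+\log_23<4$. $\square$

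We remark that the factor 2 in the exponent can be traded for a logarithm. For $n\ge2$, put $\delta:=1/\log_2n$ and use $(y+z)^2\le(1+1/\delta)y^2+(1+\delta)z^2$ in (3). The two coefficients in Lemma 2 become $1+1/\delta$ and $1+(1+\delta)b\lambda$. The same induction then replaces $2n^\alpha$ by
$$(1+1/\delta)\big(1+(1+\delta)b\lambda\big)^{\log_2n}\le e\,(1+\log_2n)\,n^{\log_2(1+b\lambda)} .$$
Under the assumptions of Theorem 3, with $\lambda$ and $\epsilon$ fixed, the mixing time is therefore $O(n^{2+\log_2(1+b\lambda)}\log n)$.
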